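# How Small Can a Detectable Jump Be? The Detection Boundary in High-Frequency CIR Models

Claude

*Autonomous unpublished manuscript*

## Abstract

High-frequency jump detection rests on the idea that jumps are larger than diffusion increments, which have order $\sqrt{\Delta_n}$. This paper determines how far that requirement can be relaxed in the Cox–Ingersoll–Ross model. The process is stationary, has unknown parameters with Feller index $\nu>1$, and is observed $n$ times at mesh $\Delta_n=n^{-\kappa}$, $0<\kappa<1$. Jumps arrive at a fixed rate, and their sizes are positive bounded marks multiplied by a scale $a_n=o(1/\log n)$. For every $(\nu,\kappa)$ we find the exact order of the smallest scale at which the presence of jumps can be detected. It lies below $\sqrt{\Delta_n}$ by a power of $n$ and has three regimes. In the first it is $\sqrt{\Delta_n\log(1/\Delta_n)}\,(n\Delta_n)^{-1/(2\nu)}$. In the second it is $\Delta_n\log n$. In the third it is $n^{-1/(\nu+2)}$, $(n\log n)^{-1/4}$ or $n^{-1/4}$, according as $\nu<2$, $\nu=2$ or $\nu>2$. One test, which uses no model parameter, attains all these rates. For jumps of equal size we also obtain the exact power envelope in the first regime and the sharp constant in the second. In the first regime, the Gumbel threshold for standardized residuals needs jumps at least $\kappa^{-1/2}$ times larger to find one with the optimal probability.

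## 1 Introduction

The square-root diffusion of Cox, Ingersoll and Ross (1985), or CIR process, is a standard model for interest rates, default intensities and variances. It is the member with elasticity $1/2$ of the CKLS family of Chan et al. (1992). Adding positive jumps preserves its affine structure (Kawazu and Watanabe, 1971; Duffie, Filipović and Schachermayer, 2003). Whether such jumps are present is therefore a basic specification question.

Most tests for jumps are nonparametric. Barndorff-Nielsen and Shephard (2006) and Aït-Sahalia and Jacod (2009) compare power variations, while Lee and Mykland (2008) refer the largest standardized increment to a Gumbel law. Ma and Feng (2026) combine the two approaches and compute the power against many jumps of order $\sqrt{\Delta_n}$, on a fixed horizon and with volatility bounded away from zero.

Barick (2026) brings the Gumbel approach to the parametric CIR and CKLS models. Increments are standardized by robust estimates of the drift and diffusion coefficients, and a jump is declared when a residual exceeds roughly $\sqrt{2\log n}$. The analysis there concerns jumps of non-vanishing size. It leaves open how small the jumps may be, and whether the parametric structure allows smaller jumps to be found than nonparametric methods can find.

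The closest lower bound that we know is due to Lee, Loretan and Ploberger (2013). On the unit interval, the smallest detectable jump has size $\sigma_t\sqrt{2\log n/n}$, where $\sigma_t$ is the spot volatility. Reiß (2013) gives separation rates for the characteristics of a Lévy process, including on long horizons. Clément, Delattre and Gloter (2014) bound the accuracy with which jump sizes can be estimated. These results do not cover a feature of the CIR model that matters as the horizon grows: the process comes ever closer to zero, where its volatility vanishes and very small jumps become visible.

This paper shows that this feature changes the answer by powers of $n$. We consider a stationary CIR process under the strict Feller condition, observed at a polynomial mesh, with positive bounded jumps of fixed intensity and shrinking scale. Theorem 1 gives a lower bound for all tests, and Theorem 2 gives a test that matches it, logarithmic factors included. For jumps of equal size, Theorems 3 and 4 give the exact constants in two of the three regimes, and Proposition 1 measures the loss of the Gumbel rule. Our upper bounds concern the presence of jumps. They do not assert that every jump can be located.

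Several ideas are borrowed. The constant in Theorem 4 involves the boundary found for sparse normal mixtures by Ingster (1997) and Donoho and Jin (2004), and one component of our test adapts the latter's higher criticism. Hellinger distances were used for such mixtures by Cai and Wu (2014). The main technical step here is a bound on the effect of small jumps on the exact CIR transition law, uniform down to the state zero (Lemma 3). Its proof uses the classical isometry between Laguerre series and analytic functions on the disc (Bargmann, 1961). It avoids the Euler approximation, whose error would exceed the signal.

Section 2 describes the model and the estimators. Section 3 introduces the test and states the results. Section 4 evaluates the boundary in examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Theoretical Background

Let $W$ be a Brownian motion and let $J_t=\sum_{k\le N_t}Y_k$ be an independent compound Poisson process with intensity $\lambda$. We consider

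$$
dX_t=(\beta_1-\beta_2X_t)\,dt+\sigma\sqrt{X_t}\,dW_t+a\,(dJ_t-\lambda\,\mathbb EY\,dt),\qquad a\ge0. \tag{1}
$$

The observations are $x_i=X_{i\Delta}$ for $0\le i\le n$. Their law is $\mathbb P_a$, and we use the same symbol for the underlying probability. The problem is to test $a=0$ against $a=a_n>0$ when $\theta=(\beta_1,\beta_2,\sigma)$ is unknown. Two assumptions hold throughout.

**Assumption 1.** The parameters are positive, the Feller index $\nu=2\beta_1/\sigma^2$ exceeds $1$, and $X$ is stationary. The intensity $\lambda>0$ and the law of $Y$ are fixed, with $0<Y\le1$.

**Assumption 2.** The mesh is $\Delta=\Delta_n=n^{-\kappa}$ with $0<\kappa<1$, and $a_n\log n\to0$. The parameter in (1) may be any sequence $\theta_n=\theta+o(1/\log n)$. Rates and constants in the statements refer to the limit $\theta$.

**Remark 1.** Centring the jumps in (1) is a reparametrization. The uncentred model of Barick (2026) corresponds to $\beta_{1,n}=\beta_1+\lambda a_n\mathbb EY$, which Assumption 2 allows. Since $\beta_1$ is unknown, the mean effect of the jumps is no evidence of their presence. Marks are positive so that $X$ stays nonnegative.

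Write $T=n\Delta$ and $L=\log(1/\Delta)$, and set

$$
b=\frac{\sigma^2}{2\beta_2},\quad c_t=b(1-e^{-\beta_2t}),\quad v_t(u)=\frac{ue^{-\beta_2t}}{1+c_tu},\quad \rho=e^{-\beta_2\Delta},\quad c=c_\Delta\sim\frac{\sigma^2\Delta}2 .
$$

Let $\Gamma_m$ denote a gamma variable with shape $m$ and unit scale, with $\Gamma_0=0$. Let $G_{m,\xi}$ be the law of $\Gamma_{m+\Pi}$, where $\Pi$ is Poisson with mean $\xi$, and let $\bar G_{m,\xi}$ be its survival function. This is the law of one half of a noncentral chi-square variable with $2m$ degrees of freedom. We use two known facts.

**Result 1** (Affine transform; Kawazu and Watanabe, 1971; Duffie et al., 2003). *With $f(z)=e^{-z}-1+z$,*

$$
\mathbb E\big[e^{-uX_t}\mid X_0=x\big]=(1+c_tu)^{-\nu}\exp\Big\{-xv_t(u)+\lambda\int_0^t\mathbb Ef\big(aYv_s(u)\big)\,ds\Big\}. \tag{2}
$$

*In particular, under $\mathbb P_0$ the law of $x_i/c$ given $x_{i-1}=x$ is $G_{\nu,\rho x/c}$.*

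**Result 2** (Finner and Roters, 1997; see also Yu, 2011). *For $m\ge1$ and $\xi\ge0$, the density of $G_{m,\xi}$ is log-concave.*

### 2.1 Estimation of the Diffusion Parameters

Because the jumps shrink, moment estimators are accurate enough. Let $\bar x$ and $\mathrm{SV}$ be the sample mean and variance of $x_0,\dots,x_{n-1}$, and let $\mathrm{RV}=n^{-1}\sum_{i=1}^n(x_i-x_{i-1})^2$. Define

$$
\hat\nu=\frac{\bar x^2}{\mathrm{SV}},\qquad \hat\rho=1-\frac{\mathrm{RV}}{2\,\mathrm{SV}},\qquad \hat c=\frac{\mathrm{RV}}{2\bar x}.
$$

Lemma 2 shows that $\hat\nu$, $1-\hat\rho$ and $\hat c$ have relative error $O_p(T^{-1/2}+a^2)$.

## 3 Detection Boundary and Proposed Test for Jumps

Put

$$
\kappa_0=\max\Big\{\frac1{\nu+2},\frac14\Big\},\qquad \kappa_1=\max\Big\{\frac1{\nu+1},\frac{\nu-2}{2\nu-2}\Big\}.
$$

The boundary $a_n^*$ is defined as follows.

| Regime | Range | $a_n^*$ |
|---|---|---|
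| I | $\kappa>\kappa_1$ | $a_n^{\rm I}=\sqrt{\Delta L}\;T^{-1/(2\nu)}$ |
| II | $\kappa_0<\kappa\le1/(\nu+1)$ | $a_n^{\rm II}=\Delta\log n$ |
| III | all other $\kappa$ | $a_n^{\rm III}=n^{-1/(\nu+2)}$ if $\nu<2$; $(n\log n)^{-1/4}$ if $\nu=2$; $n^{-1/4}$ if $\nu>2$ |

Regime II is nonempty exactly when $\nu<3$. In every regime $a_n^*/\sqrt\Delta$ tends to zero at a polynomial rate.

**Theorem 1** (Lower bound). *Under Assumptions 1 and 2, if $a_n/a_n^*\to0$, then $\|\mathbb P_{a_n}-\mathbb P_0\|_{\rm TV}\to0$. Hence the power of any test exceeds its size by at most $o(1)$, even if the test uses the parameters of (1).*

To attain the bound, fix a sequence $K_n\to\infty$, which may grow arbitrarily slowly. For $0<h\le1$ let $I_\nu(h)=\int_h^2x^{\nu-3}\,dx$. The test $\varphi_n^*$ rejects when at least one of the following four events occurs. An event whose statistic is undefined is taken not to occur.

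**(T1) One large move from a low state.** For some $i$,

$$
x_{i-1}\le L\,T^{-1/\hat\nu}\qquad\text{and}\qquad\sqrt{x_i}-\sqrt{x_{i-1}}>\sqrt{\hat c}\,(\sqrt L+1).
$$

**(T2) Too many moderate moves from states below $\Delta$.** For some integer $1\le j\le L^2$ we have $S_j-\hat E_j>L^2(1+\hat E_j)^{1/2}$, where

$$
S_j=\sum_i\mathbf 1\{x_{i-1}\le\Delta,\ x_i>j\Delta\},\qquad
\hat E_j=\sum_i\mathbf 1\{x_{i-1}\le\Delta\}\,\bar G_{\hat\nu,\hat\rho x_{i-1}/\hat c}(j\Delta/\hat c).
$$

**(T3) Excess variance at low states.** Let

$$
g_i=\frac{\mathbf 1\{x_{i-1}\le1\}}{(x_{i-1}+\Delta)^2},\qquad g_i'=\mathbf 1\{2\le x_{i-1}\le3\},\qquad \hat\pi=\frac{\sum_ig_ix_{i-1}}{\sum_ig_i'x_{i-1}},
$$

and $\hat D_i=(x_i-\hat\rho x_{i-1}-\hat\nu\hat c)^2-\hat\nu\hat c^2$. The event is

$$
V:=\sum_i(g_i-\hat\pi g_i')\hat D_i>\Delta\sqrt{K_n\,n\,I_{\hat\nu}(\Delta)} .
$$

**(T4) Too many observations very near zero.** This is used only if $\kappa\le1/3$. Let $\hat u$ be the largest power of two not exceeding $n^{1/(\hat\nu+2)}$. The event is $B(\hat u)>\sqrt{K_n}\,\hat u$, where

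$$
B(u)=\sum_i\Big\{e^{-ux_i}-(1+\hat cu)^{-\hat\nu}\exp\Big(-\frac{\hat\rho u\,x_{i-1}}{1+\hat cu}\Big)\Big\}.
$$

The test does not use $\theta$, $\lambda$, $a_n$ or the law of $Y$.

**Theorem 2** (Attainment). *Under Assumptions 1 and 2, $\mathbb P_0(\varphi_n^*=1)\to0$. If $a_n\ge K_na_n^*$, then $\mathbb P_{a_n}(\varphi_n^*=1)\to1$.*

In Regime I the evidence comes from the few jumps that occur at the lowest states, which have order $T^{-1/\nu}$. Their number is asymptotically Poisson, so the optimal power increases gradually with the jump size.

**Theorem 3** (Power envelope in Regime I). *Let Assumptions 1 and 2 hold, with $Y\equiv1$, $\kappa>\kappa_1$ and $a_n/a_n^{\rm I}\to\tau\in(0,\infty)$. Put*

$$
\mu(\tau)=\frac{\lambda}{\Gamma(\nu+1)}\Big(\frac{\beta_2\tau^2}{\sigma^4}\Big)^{\nu}.
$$

*Every sequence of tests with $\limsup\mathbb E_0\varphi_n\le q$ satisfies*

$$
\limsup\mathbb E_{a_n}\varphi_n\le1-(1-q)e^{-\mu(\tau)} .
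$$

*The bound is attained by $\varphi_n^*$ when $q=0$, and by the randomized test $q+(1-q)\varphi_n^*$ in general.*

In Regime II many jumps occur at states of order $\Delta$. The one-step noise there is also of order $\Delta$, and it does not decrease further at lower states. The transition from undetectable to detectable is then abrupt. It is governed by the Ingster–Donoho–Jin function

$$
\mathcal B(\omega)=\begin{cases}\omega-\tfrac12,&\tfrac12<\omega\le\tfrac34,\\ (1-\sqrt{1-\omega})^2,&\tfrac34<\omega\le1.\end{cases}
$$

**Theorem 4** (Sharp constant in Regime II). *Let Assumptions 1 and 2 hold, with $Y\equiv1$, $\kappa_0<\kappa\le1/(\nu+1)$ and $a_n/(\Delta\log n)\to\tau\in(0,\infty)$. Put*

$$
\tau^*=\frac{\sigma^2}{2}(1-\nu\kappa)\,\mathcal B\Big(\frac{\kappa}{1-\nu\kappa}\Big).
$$

*If $\tau<\tau^*$, then $\|\mathbb P_{a_n}-\mathbb P_0\|_{\rm TV}\to0$. If $\tau>\tau^*$, then $\mathbb P_{a_n}(\varphi_n^*=1)\to1$.*

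In Regime III the jumps are detected through their accumulated effect. For $\nu\ge2$ they add a constant to the conditional variance, which (T3) measures. For $\nu<2$ a different effect is stronger. Between jumps, the drift away from zero is weaker than the mean of the process suggests, and (T4) measures the resulting excess of very small observations.

We finally compare the boundary with the rule of Barick (2026). In the CIR model it flags interval $i$ when $|Z_i|>z_n$, where

$$
Z_i=\frac{x_i-x_{i-1}-(\hat\beta_1-\hat\beta_2x_{i-1})\Delta}{\hat\sigma\sqrt{x_{i-1}\Delta}} .
$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $Y\equiv1$, $\kappa>1/(\nu+1)$ and $a_n/a_n^{\rm I}\to\tau\in[0,\infty)$. Suppose that under $\mathbb P_{a_n}$ the estimator $\hat\sigma$ is consistent and $\hat\beta_1,\hat\beta_2=O_p(1)$. If $z_n\ge(1-o(1))\sqrt{2\log n}$, then*

$$
\limsup\mathbb P_{a_n}(\text{some interval containing a jump is flagged})\le1-e^{-\kappa^\nu\mu(\tau)} .
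$$

Since $\kappa^\nu\mu(\tau)=\mu(\sqrt\kappa\,\tau)$, the rule loses at least a factor $\kappa^{-1/2}$ in jump size in Regime I. For $\nu>3$ and $1/(\nu+1)<\kappa<\kappa_1$, the ratio $a_n^{\rm I}/a_n^*$ grows polynomially, so the loss is a power of $n$. Neither loss is removed by a better consistent estimator, robust or otherwise.

## 4 Numerical Illustration

The table evaluates the boundary for several designs. The entries come from the theorems and are not simulation results. The value $\nu=200/9$ corresponds to $\beta_1=1$ and $\sigma=0.3$. These coefficients and the exponent $\kappa=0.55$ are the ones used by Barick (2026), there with elasticity $0.7$.

| $\nu$ | $\kappa$ | Regime | $\sqrt\Delta$ | Order of $a_n^*$ |
|---|---|---|---|---|
| $3/2$ | $0.55$ | I | $n^{-0.275}$ | $n^{-0.425}\sqrt{\log n}$ |
| $3/2$ | $1/3$ | II | $n^{-1/6}$ | $n^{-1/3}\log n$ |
| $3/2$ | $0.2$ | III | $n^{-0.1}$ | $n^{-2/7}$ |
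| $200/9$ | $0.55$ | I | $n^{-0.275}$ | $n^{-0.285125}\sqrt{\log n}$ |
| $200/9$ | $0.3$ | III | $n^{-0.15}$ | $n^{-1/4}$ |

For jumps of equal size, the sharp constant in the second row is $\tau^*=\sigma^2/24$. At $\kappa=0.55$ the factor $\kappa^{-1/2}$ is about $1.35$. In the third row the detectable jumps are of smaller order than $\Delta$ itself.

## 5 Conclusion

In a stationary CIR model with $\nu>1$, observed at a polynomial mesh over a growing horizon, positive jumps of fixed intensity can be detected well below the diffusion scale. The Feller index and the mesh exponent determine the limit, and one test attains it without knowledge of the parameters.

The proofs rely on the affine transition law and do not cover CKLS elasticities above $1/2$. In Regime III we determine the order of the boundary but not the limiting power. The critical values are asymptotic, and we make no claim about their accuracy in small samples.

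## References

Aït-Sahalia, Y. and Jacod, J. (2009). Testing for jumps in a discretely observed process. *Ann. Statist.* 37, 184–222.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 187–214.

Barick, S. (2026). Asymptotic separability of diffusion and jump components in high-frequency CIR and CKLS models. arXiv:2603.05119.

Barndorff-Nielsen, O. E. and Shephard, N. (2006). Econometrics of testing for jumps in financial economics using bipower variation. *J. Financial Econometrics* 4, 1–30.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2217–2232.

Chan, K. C., Karolyi, G. A., Longstaff, F. A. and Sanders, A. B. (1992). An empirical comparison of alternative models of the short-term interest rate. *J. Finance* 47, 1209–1227.

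Clément, E., Delattre, S. and Gloter, A. (2014). Asymptotic lower bounds in estimating jumps. *Bernoulli* 20, 1059–1096.

Cox, J. C., Ingersoll, J. E. and Ross, S. A. (1985). A theory of the term structure of interest rates. *Econometrica* 53, 385–407.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Duffie, D., Filipović, D. and Schachermayer, W. (2003). Affine processes and applications in finance. *Ann. Appl. Probab.* 13, 984–1053.

Finner, H. and Roters, M. (1997). Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons. *Statist. Sinica* 7, 771–787.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

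Kawazu, K. and Watanabe, S. (1971). Branching processes with immigration and related limit theorems. *Theory Probab. Appl.* 16, 36–54.

Lee, S. S. and Mykland, P. A. (2008). Jumps in financial markets: a new nonparametric test and jump dynamics. *Rev. Financial Stud.* 21, 2535–2563.

Lee, T., Loretan, M. and Ploberger, W. (2013). Rate-optimal tests for jumps in diffusion processes. *Statist. Papers* 54, 1009–1041.

Ma, H. and Feng, L. (2026). Adaptive test for jump. arXiv:2605.20828.

Reiß, M. (2013). Testing the characteristics of a Lévy process. arXiv:1304.0877.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Yu, Y. (2011). The shape of the noncentral $\chi^2$ density. arXiv:1106.5241.

## A Appendix

Throughout, $n$ is large, $C$ is a positive constant that may change from line to line, and "w.h.p." means with probability tending to one. We drop the index from $a_n$ and $\theta_n$. All constants are uniform for parameters near $\theta$. Moreover $h^{\nu_n}\sim h^\nu$ whenever $|\log h|=O(\log n)$, so rates and case distinctions may be read with the limiting $\nu$.

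Comparing exponents of $n$ gives the following relations.

- In Regime I, $a^{\rm II}=o(a^{\rm I})$ and $a^{\rm I}=o(a^{\rm III})$.
- In Regime II, $a^{\rm I}=o(a^{\rm II})$ and $a^{\rm II}=o(a^{\rm III})$.
- In Regime III, $\kappa<1/2$. If $\kappa>1/(\nu+1)$ then $a^{\rm III}\le a^{\rm I}$, and otherwise $a^{\rm III}\le\Delta$.

### A1 The transition law

For a transition from $x_{i-1}=x$, put

$$
\eta=\frac{x_i}c,\quad \xi=\frac{\rho x}c,\quad A=\frac ac,\quad \nu'=\nu-\frac{2\lambda a\,\mathbb EY}{\sigma^2}>1,\quad d=\sqrt{\xi+A}-\sqrt\xi .
$$

Then

$$
d^2\le\min\Big\{A,\ \frac{a^2}{4c\rho x}\Big\}. \tag{3}
$$

Let $Q_\xi$ be the conditional law of $\eta$ under $\mathbb P_a$. Between jumps, $X$ is a CIR process with index $\nu'$. Applying its Laplace transform between consecutive jumps gives the following description. Given the jump times and marks, $\eta$ is distributed as a sum of independent terms. One term has law $G_{\nu',\xi}$. Each jump, with mark $Y$ and occurring $s$ time units before the end of the interval, adds a term $R$ such that

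$$
R/w\sim G_{0,\;AYe^{-\beta_2s}/w},\qquad w=c_s/c\in(0,1]. \tag{4}
$$

The number of jumps is Poisson with mean $\lambda\Delta$, and each $s$ is uniform on $[0,\Delta]$. The density of $w$ therefore lies between $1/2$ and $2$.

A variable $\eta_0\sim G_{m,\xi}$ with $m\ge1$ can be written as $(\sqrt\xi+\mathsf N/\sqrt2)^2+\Gamma_{m-1/2}$, with $\mathsf N$ standard normal and independent of the gamma term. Hence

$$
\sqrt\xi+\mathsf N/\sqrt2\ \le\ \sqrt{\eta_0}\ \le\ \sqrt\xi+\sqrt{\Gamma_m},\qquad \Gamma_m=\mathsf N^2/2+\Gamma_{m-1/2}. \tag{5}
$$

Given $j\ge0$ jumps, put $p=\sqrt{\xi+jA}$. By (4), $\mathbb Ee^{z\eta}\le(1-z)^{-\nu}\exp\{p^2z/(1-z)\}$ for $0\le z<1$. Markov's inequality with $z=(t-1)/(p+t)$ gives

$$
\mathbb P\big(\sqrt\eta>\sqrt{\xi+jA}+t\ \big|\ j\text{ jumps}\big)\le t^\nu e^{-t^2+t},\qquad t\ge1. \tag{6}
$$

Finally, let $e_i=x_i-\rho x_{i-1}-\nu c$. Expanding the logarithm of (2) at $u=0$ shows that $e_i$ is a martingale difference and that

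$$
\mathbb E[e_i^2\mid x_{i-1}]=2c\rho x_{i-1}+\nu c^2+\varsigma,\qquad
\mathbb E[e_i^4\mid x_{i-1}]\le C\{\Delta^2(x_{i-1}+\Delta)^2+\Delta a^4\}, \tag{7}
$$

where $\varsigma=\lambda a^2\,\mathbb EY^2\,(1-\rho^2)/(2\beta_2)\asymp\Delta a^2$.

### A2 Low states and the estimators

Let $U(u)=\sum_{i=1}^ne^{-ux_{i-1}}$ and $\mathcal N(h)=\#\{i\le n:x_{i-1}\le h\}$. The next two lemmas hold under both $\mathbb P_0$ and $\mathbb P_a$.

**Lemma 1.**

*(i) Uniformly for $0\le u\le n^C$,*

$$
\mathbb EU(u)\sim n(1+bu)^{-\nu},\qquad \frac{\operatorname{Var}U(u)}{(\mathbb EU(u))^2}\le C\Big\{\frac{(1+u)^\nu}n+\frac{(1+u)^{\nu-1}}T\Big\}.
$$

*In particular, $\mathbb P(X_0\le h)\le Ch^\nu$ for $h\ge n^{-C}$.*

*(ii) The empirical law of the $x_i$ converges weakly, in probability, to the law of $b\Gamma_\nu$. If $h\to0$, $nh^\nu\to\infty$ and $Th^{\nu-1}\to\infty$, then $\mathcal N(h)/(nh^\nu)\to b^{-\nu}/\Gamma(\nu+1)$ in probability.*

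*(iii) Fix $M,y_0>0$ and let $\lambda_0=\lambda\mathbb P(Y\ge y_0)$. The probability that no interval with $x_{i-1}\le MT^{-1/\nu}$ contains a jump of $J$ with mark at least $y_0$ tends to $e^{-\mu_M}$, where $\mu_M=\lambda_0(M/b)^\nu/\Gamma(\nu+1)$.*

*Proof.* (i) We have $\partial_tv_t=-\beta_2v_t(1+bv_t)$. Letting $t\to\infty$ in (2) gives the stationary transform

$$
\Phi(u)=(1+bu)^{-\nu}\exp\Big\{\lambda\int_0^u\frac{\mathbb Ef(aYv)}{\beta_2v(1+bv)}\,dv\Big\}. \tag{8}
$$

Since $0\le f(z)\le z$ for $z\ge0$, the exponent lies in $[0,Ca\log(1+bu)]$ and tends to zero. This gives the mean. The tail bound follows from $\mathbb P(X_0\le h)\le e\,\Phi(1/h)$.

By (2) and stationarity, $\mathbb E[e^{-uX_t}\mid X_0]=e^{-v_tX_0}\Phi(u)/\Phi(v_t)$, with $v_t=v_t(u)$. Therefore

$$
\operatorname{Cov}(e^{-uX_0},e^{-uX_t})=\frac{\Phi(u)\Phi(u+v_t)}{\Phi(v_t)}-\Phi(u)^2\le\Phi(u)^2\{(1+bv_t)^\nu-1\}.
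$$

The expression in braces decreases in $t$. Its sum over $t=\Delta,2\Delta,\dots$ is at most

$$
\frac1\Delta\int_0^u\frac{(1+bv)^\nu-1}{\beta_2v(1+bv)}\,dv\le\frac{C(1+u)^{\nu-1}}\Delta .
$$

Adding the term $t=0$ gives the variance bound.

(ii) By (i), for each fixed $u>0$ we have $U(u)/n\to(1+bu)^{-\nu}$ and $U(u/h)/(nh^\nu)\to(bu)^{-\nu}$ in probability. The second limit is the Laplace transform of $x^{\nu-1}dx/(b^\nu\Gamma(\nu))$. Apply the continuity theorem for Laplace transforms of measures, along subsequences on which convergence is almost sure for all rational $u$.

(iii) Take $h=MT^{-1/\nu}$. By (ii), $\lambda_0\Delta\mathcal N(h)\to\mu_M$ in probability. Let $F_l$ be the event that none of the first $l$ intervals is of the stated kind. Then

$$
\mathbf 1_{F_l}\exp\Big(\lambda_0\Delta\sum_{i\le l}\mathbf 1\{x_{i-1}\le h\}\Big)
$$

is a martingale with mean one. Stop it when the exponent first exceeds $\mu_M+1$. The stopped martingale is bounded, and w.h.p. stopping does not occur. Hence $e^{\mu_M}\mathbb P(F_n)\to1$. ∎

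By (8), each moment of $X_0$ is bounded uniformly in $n$. By part (i), for $p>0$,

$$
\mathbb E(X_0+\Delta)^{-p}\le C\int_\Delta^2x^{\nu-1-p}\,dx. \tag{9}
$$

**Lemma 2.** *Let $\varepsilon=T^{-1/2}+a^2$. Each of $\hat\nu/\nu$, $\hat c/c$ and $(1-\hat\rho)/(1-\rho)$ equals $1+O_p(\varepsilon)$.*

*Proof.* By (8), $\mathbb EX_0=\nu b$ and $\operatorname{Var}X_0=\nu b^2+O(a^2)$. Also $\mathbb E\,\mathrm{RV}=2(1-\rho)\operatorname{Var}X_0$.

By (2), the first two conditional moments of $X_t$ given $X_0$ are within $Ce^{-\beta_2t}$ of their means in $L^2$. The averages of $x_i$ and $x_i^2$ therefore have variance $O(1/T)$.

By (7), $(x_i-x_{i-1})^2/\Delta$ is a quadratic polynomial in $x_{i-1}$ with bounded coefficients, plus a martingale difference of variance $O(1+a^4/\Delta)$. So $\mathrm{RV}/\Delta$ also has variance $O(1/T)$. Substituting in the definitions of the estimators proves the claim. ∎

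### A3 Hellinger bounds

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathcal H(x)=H^2(Q_\xi,G_{\nu,\xi})$.

**Lemma 3.** *If $A^2\le1+\xi$, then*

$$
\mathcal H(x)\le C\Delta^2A^4\big\{(1+\xi)^{-2}+e^{-\xi/10}I_\nu(A\wedge1)\big\}.
$$

*Proof.* With $s,w,Y$ random as in (4), let

$$
\psi(u)=\mathbb Ef\Big(\frac{AYe^{-\beta_2s}u}{1+wu}\Big).
$$

For $0\le\delta\le\lambda$ and $m\ge\nu'$, let $Q^\delta_{m,\xi}$ be the law of a $G_{m-2\delta a\mathbb EY/\sigma^2,\,\xi}$ variable plus a Poisson$(\delta\Delta)$ number of independent copies of $R$. Its Laplace transform is that of $G_{m,\xi}$ multiplied by $e^{\delta\Delta\psi(u)}$. In particular $Q_\xi=Q^\lambda_{\nu,\xi}$. On the unit disc $\mathbb D$ define the analytic function $\Psi(z)=\psi(z/(1-z))$.

*Step 1: an identity for the chi-square divergence.* The Laguerre polynomials $\mathcal L_j=L_j^{(m-1)}$ are orthogonal under $G_{m,0}$, with squared norms $(m)_j/j!$. They satisfy

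$$
\sum_j\mathcal L_j(y)z^j=(1-z)^{-m}e^{-yz/(1-z)}
$$

(Szegő, 1975, §5.1). Integrate this against $Q^\delta_{m,0}$ for small $|z|$. Termwise integration is justified because $|\mathcal L_j(y)|\le\mathcal L_j(-y)$ and the law has an exponential moment. It follows that $F_j=\int\mathcal L_j\,dQ^\delta_{m,0}$ is the $j$th Taylor coefficient of $e^{\delta\Delta\Psi}$. Parseval's identity and integration in polar coordinates give

$$
\chi^2(Q^\delta_{m,0},G_{m,0})=\sum_{j\ge1}\frac{j!\,F_j^2}{(m)_j}=\frac{m-1}\pi\int_{\mathbb D}|e^{\delta\Delta\Psi(z)}-1|^2(1-|z|^2)^{m-2}\,dz, \tag{10}
$$

where $dz$ is area measure. To justify the first equality when the series is finite, take the $L^2(G_{m,0})$ function with these Laguerre coefficients. It defines a signed measure with an exponential moment and the same moments as $Q^\delta_{m,0}$, so it is the density of $Q^\delta_{m,0}$.

Both $Q^\delta_{m,\xi}$ and $G_{m,\xi}$ are obtained from the case $\xi=0$ by replacing $m$ with $m+\Pi$, where $\Pi$ is Poisson with mean $\xi$. For $0<r\le1$,

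$$
\mathbb E\big[(m+\Pi-1)r^{m+\Pi-2}\big]=(m-1+\xi r)\,r^{m-2}e^{-\xi(1-r)} .
$$

Since $H^2\le\chi^2$ and $\chi^2$ is jointly convex, we obtain for $m\in[\nu',\nu]$

$$
H(Q^\delta_{m,\xi},G_{m,\xi})\le\|e^{\delta\Delta\Psi}-1\|,\qquad
\|F\|^2:=\frac{\nu+\xi}\pi\int_{\mathbb D}|F|^2(1-|z|^2)^{\nu'-2}e^{-\xi|z|^2}dz. \tag{11}
$$

*Step 2: a bound on $\Psi$.* For $u=z/(1-z)$ we have $u/(1+wu)=z/(1-(1-w)z)=:\zeta_w$. This Möbius map has real coefficients. It sends the circle $|z|=r$ to a circle whose leftmost point is $-r/(1+(1-w)r)$. Thus $\operatorname{Re}\zeta_w\ge-|z|$. Also

$$
|1-(1-w)z|\ge\max\{w,|1-z|-w\}\ge(w+|1-z|)/3 .
$$

Now use the inequality $|f(\zeta)|\le4e^{(\operatorname{Re}\zeta)_-}|\zeta|^2/(1+|\zeta|)$ and the identity

$$
\int_0^\infty\frac{p^2\,dw}{(w+r)(w+r+p)}=p\log(1+p/r),
$$

with $p=3A|z|$ and $r=|1-z|$. They give

$$
|\Psi(z)|\le Ce^{A|z|}A|z|\log\Big(1+\frac{A|z|}{|1-z|}\Big). \tag{12}
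$$

We also use the elementary bound

$$
\int_{\mathbb D\cap\{|1-z|\le r\}}(1-|z|^2)^{\nu'-2}dz\le Cr^{\nu'}. \tag{13}
$$

*Step 3: adding the jumps gradually.* Fix $n$, and let $\delta=\lambda/M$ for an integer $M$. For $0\le l<M$ put $m=\nu-l(\nu-\nu')/M$. The laws $Q^{(l+1)\delta}_{\nu,\xi}$ and $Q^{l\delta}_{\nu,\xi}$ are the convolutions of $Q^\delta_{m,\xi}$ and $G_{m,\xi}$ with the same compound Poisson law. Convolution does not increase $H$. The triangle inequality and (11) therefore give

$$
\mathcal H(x)^{1/2}\le M\|e^{\lambda\Delta\Psi/M}-1\| .
$$

By (12), for large $M$ the function $M|e^{\lambda\Delta\Psi/M}-1|$ is at most a fixed multiple of $|1-z|^{-1/4}$. This has finite norm by (13). Dominated convergence yields $\mathcal H(x)\le\lambda^2\Delta^2\|\Psi\|^2$.

*Step 4: integration.* Since $A^2\le1+\xi$, we have $2A|z|\le2+(1+\xi)|z|^2/2$. By (12), the region $|z|\le1/2$ contributes to $\|\Psi\|^2$ at most

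$$
CA^4(1+\xi)\int_{\mathbb C}|z|^4e^{-(1+\xi)|z|^2/2}dz\le CA^4(1+\xi)^{-2}.
$$

Split the region $|z|>1/2$ into dyadic shells in $|1-z|$. By (13), it contributes at most

$$
C(1+\xi)e^{-\xi/8}A^2\int_0^2\log^2(1+A/r)\,r^{\nu'-1}dr .
$$

The last integral is at most $CA^2I_{\nu'}(A\wedge1)$. For $A\le1$ this follows by splitting it at $r=A$. For $A>1$ it follows from $\log(1+A/r)\le A\log(1+1/r)$. Finally $I_{\nu'}(A\wedge1)\le a^{-Ca}I_\nu(A\wedge1)$, because $A\wedge1\ge a$, and $a^{-Ca}$ is bounded. ∎

**Lemma 4.** *For all $x$ and all $k\in(1,2]$,*

$$
H^2(G_{\nu',\xi},G_{\nu,\xi})\le\frac{Ca^2}{1+\xi},\qquad \mathcal H(x)\le C(\Delta+a^2),\qquad \mathcal H(x)\le C\Delta^ke^{k(k-1)d^2+Cd}.
$$

*Proof.* The Fisher information for a gamma shape $m\ge1$ is at most $2/m$. By convexity, the first distance is at most $Ca^2\,\mathbb E(1+\Pi)^{-1}\le Ca^2/(1+\xi)$. The second bound follows, since a jump has probability at most $\lambda\Delta$.

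For the third bound, let $p_0$ and $p_1$ be the densities of $\eta$ given no jump and given exactly one jump. By Result 2, the ratio

$$
\Lambda(y)=p_1(y)/p_0(y)=\mathbb E\,p_0(y-R)/p_0(y)
$$

is nondecreasing. It is therefore at most the ratio of the two survival functions at $y$. Put $t(y)=(\sqrt y-\sqrt{\xi+A})_+$. Monotonicity, (6) and the left side of (5) give

$$
\Lambda(y)\le C\exp\{d^2+2d\,t(y)+C(d+t(y))\}.
$$

Under $p_1$, (6) shows that $t(\eta)$ has tail at most $Ce^{-t^2+Ct}$. Hence

$$
\int\Lambda^kp_0=\int\Lambda^{k-1}p_1\le C\exp\{(k-1)d^2+(k-1)^2d^2+Cd\}=Ce^{k(k-1)d^2+Cd}.
$$

Since $(\sqrt{1+t}-1)^2\le\min\{|t|,t^2\}\le|t|^k$ for $t\ge-1$,

$$
H^2\big((1-\lambda\Delta)p_0+\lambda\Delta p_1,\ p_0\big)\le(\lambda\Delta)^k\Big(1+\int\Lambda^kp_0\Big).
$$

The mixture on the left is within $C\Delta^2$ of $Q_\xi$ in total variation, and so also in $H^2$. Finally $A=d(2\sqrt\xi+d)$ implies $a^2/(1+\xi)\le C\Delta^2d^2(2+d)^2$. The triangle inequality for $H$ completes the proof. ∎

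The next lemma is a discrete form of a standard Hellinger criterion (Jacod and Shiryaev, 2003, Chapter V).

**Lemma 5.** *Let $\tilde{\mathbb P}$ be the law of a Markov chain with the initial law of $\mathbb P_a$. Let $\tilde{\mathcal H}(x)$ be the squared Hellinger distance between its transition law from $x$ and that of $\mathbb P_0$. If $n\,\mathbb E_0\tilde{\mathcal H}(X_0)\to0$, then $\|\tilde{\mathbb P}-\mathbb P_0\|_{\rm TV}\to0$.*

*Proof.* By (8), the initial law is that of $b\Gamma_{\nu'}$ plus an independent nonnegative variable of mean $O(a)$. Its total variation distance from the law of $b\Gamma_\nu$ tends to zero. The initial density ratio thus tends to one in $\mathbb P_0$-probability.

Let $1+\ell_i$ be the square root of the ratio of transition densities at $(x_{i-1},x_i)$. Under $\mathbb P_0$, $\ell_i$ has conditional mean $-\tilde{\mathcal H}(x_{i-1})/2$ and conditional second moment at most $\tilde{\mathcal H}(x_{i-1})$. So $\sum\ell_i$ and $\sum\ell_i^2$ tend to zero in probability. The likelihood ratio $\mathrm{LR}$ then tends to one, and the total variation distance $\mathbb E_0(1-\mathrm{LR})_+$ tends to zero. ∎

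### A4 Proof of Theorem 1

Let $\mathcal D=\{x:1+\xi<A^2\}\subset[0,2a^2/c]$. Under $\mathbb P_0$ the density of $X_0$ is at most $Cx^{\nu-1}$.

Outside $\mathcal D$ we have $1+\xi\ge A$. The first term in Lemma 3 is then at most $Ca^4(x+a)^{-2}$, whose mean is at most $Ca^4I_\nu(a)$. If $A\ge1$, the second term is bounded by a multiple of the first. If $A<1$, its mean is at most

$$
Ca^4\Delta^{\nu-2}I_\nu(A)\le Ca^4\int_a^{2c}x^{\nu-3}dx\le Ca^4I_\nu(a).
$$

Consequently

$$
n\,\mathbb E_0[\mathcal H(X_0);X_0\notin\mathcal D]\le Cna^4I_\nu(a)\to0\qquad\text{whenever }a=o(a^{\rm III}). \tag{14}
$$

For $a<1/n$ this convergence follows directly from $I_\nu(a)\le C/a$. The hypothesis $a=o(a_n^*)$ implies $a=o(a^{\rm III})$ in every regime. By Lemma 5, it remains to show that $n\,\mathbb E_0[\mathcal H(X_0);X_0\in\mathcal D]\to0$.

*Case $\kappa>1/(\nu+1)$.* Here $a=o(a^{\rm I})$, and in particular $a^2\le\Delta$. Put $h=a^2/(cL)$, so that $\mathcal D\subset[0,2Lh]$. For $x\le h$, Lemma 4 gives $\mathcal H(x)\le C\Delta$. For $x>h$, (3) gives $d^2\le L/3$, and Lemma 4 with $k=2$ gives $\mathcal H(x)\le\Delta^{4/3-o(1)}$. The total is at most

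$$
Cnh^\nu\big(\Delta+L^\nu\Delta^{4/3-o(1)}\big)\le CTh^\nu\le C(a/a^{\rm I})^{2\nu}\to0 .
$$

*Regime II.* Whenever $A=O(L)$, (3) and Lemma 4 give

$$
n\,\mathbb E_0[\mathcal H(X_0);X_0\in\mathcal D]\le n^{1+o(1)}\Delta^{\nu+k}e^{k(k-1)A}. \tag{15}
$$

Here $A=o(L)$ and $\kappa>1/(\nu+2)$, so the choice $k=2$ suffices.

*Regime III with $\kappa\le1/(\nu+1)$.* Here $a=o(\Delta)$. Thus $A\to0$, and $\mathcal D$ is empty. ∎

### A5 Proof of Theorem 2

Note that $\varepsilon L^2\to0$. By Lemma 2, $T^{-1/\hat\nu}/T^{-1/\nu}$ and $I_{\hat\nu}(\Delta)/I_\nu(\Delta)$ tend to one in probability.

**Size of (T1).** W.h.p. the event implies that some $i$ has $x_{i-1}\le2LT^{-1/\nu}$ and $\sqrt\eta-\sqrt\xi>\sqrt L+1/2$. The expected number of indices satisfying the first condition is at most $CL^\nu/\Delta$. By (5), under $\mathbb P_0$ the second has conditional probability at most $CL^\nu\Delta e^{-\sqrt L}$. The product tends to zero.

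**Power of (T1).** Fix $M$ and $y_0$ as in Lemma 1(iii), with $\lambda_0>0$, and let $h=MT^{-1/\nu}$. We claim that

$$
\liminf\frac{(\sqrt{h+ay_0}-\sqrt h)^2}{cL}>1\quad\Longrightarrow\quad\liminf\mathbb P_a(\text{T1})\ge1-e^{-\mu_M}. \tag{16}
$$

Consider the first interval that starts at some $x\le h$ and contains a jump with mark at least $y_0$. It exists with probability tending to $1-e^{-\mu_M}$. Condition on its index, its past, and its jump times and marks. By (4), $\eta$ stochastically dominates a variable $\eta_1$ with mean $m_1\ge\xi+\rho Ay_0$ and variance at most $2m_1$. Then $\mathbb E(\sqrt{\eta_1}-\sqrt{m_1})^2\le2$, so

$$
\sqrt{x_i}-\sqrt x\ \ge\ \sqrt{\rho(x+ay_0)}-\sqrt x-O_p(\sqrt c)\ \ge\ \sqrt{h+ay_0}-\sqrt h-O_p(\sqrt c).
$$

This proves (16).

The numerator in (16) is at least $a^2y_0^2/(4(h+a))$. If $a/(a^{\rm I}+a^{\rm II})\to\infty$, the condition in (16) thus holds for every $M$, and the power tends to one. This settles the power in Regimes I and II, and in Regime III when $a>\sqrt\Delta$. Passing to subsequences, we may assume $a\le\sqrt\Delta$ in the rest of this proof.

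**Size of (T2).** Let $S$ be a sum of $n$ adapted indicators, and let $E$ be the sum of their conditional probabilities. Then

$$
\mathbb P\big(|S-E|>z\sqrt{1+E}\big)\le CL/z^2 . \tag{17}
$$

Indeed, on $\{2^l\le1+E<2^{l+1}\}$ we may stop the martingale just before its predictable compensator exceeds $2^{l+1}$. Chebyshev's inequality bounds that part of the probability by $2/z^2$, and there are $O(L)$ values of $l$.

Next, for $m\ge1$,

$$
|\partial_y\log\bar G_{m,\xi}(y)|\le1,\qquad|\partial_\xi\log\bar G_{m,\xi}(y)|\le y,\qquad|\partial_m\log\bar G_{m,\xi}(y)|\le1+y . \tag{18}
$$

The first bound holds because a gamma law with shape at least one has an increasing hazard rate bounded by one. For the second, let $\gamma_m$ be the gamma density. Then $\partial_\xi\bar G_{m,\xi}=\bar G_{m+1,\xi}-\bar G_{m,\xi}$, and $\bar G_{m+1,0}(y)-\bar G_{m,0}(y)=y\gamma_m(y)/m\le y\,\bar G_{m,0}(y)$. For the third,

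$$
0\le\partial_m\log\bar G_{m,0}(y)=\mathbb E[\log\Gamma_m\mid\Gamma_m>y]-\mathbb E\log\Gamma_m\le\log(y+m)-\log m+1/m .
$$

Each of these bounds passes to Poisson mixtures.

Let $E_j$ be $\hat E_j$ evaluated at the true $(\nu,\rho,c)$. By (18) and Lemma 2, $\hat E_j=E_j(1+O_p(\varepsilon L^2))$ uniformly in $j\le L^2$. Also $E_j\le\mathcal N(\Delta)=O_p(n\Delta^\nu)$. Hence, uniformly in $j$,

$$
|\hat E_j-E_j|\le O_p\big(L^2\Delta^{(\nu-1)/2}+L^2a^2\sqrt{n\Delta^\nu}\big)\sqrt{E_j}. \tag{19}
$$

Under $\mathbb P_0$ the right side is $o_p(1)\sqrt{E_j}$, and $E_j$ is the compensator of $S_j$. Apply (17) with $z=L^2/2$ and sum over $j\le L^2$. The size is $O(1/L)+o(1)$.

**Size and power of (T3).** Put $\mathcal I=nI_\nu(\Delta)$. Then $\mathcal I\ge n/C$, and $\Delta\mathcal I/n\to0$ because $\nu>1$. By (9), $\mathbb E\sum g_i\le C\mathcal I$ and $\mathbb E\sum g_ix_{i-1}\le Cn$. Lemma 1(ii) then gives $\hat\pi=O_p(1)$.

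By (7), $D_i:=e_i^2-\nu c^2=2c\rho x_{i-1}+\varsigma+\chi_i$, where the $\chi_i$ are martingale differences with

$$
\mathbb E\Big(\sum g_i\chi_i\Big)^2\le C\Delta^2\mathcal I+CTa^4\,\mathbb Eg_1^2 .
$$

By Lemma 2, $x_i-\hat\rho x_{i-1}-\hat\nu\hat c=e_i+\delta_1+\delta_2x_{i-1}$, where $\delta_1,\delta_2=O_p(\Delta\varepsilon)$ do not depend on $i$. Also $\hat\nu\hat c^2-\nu c^2=O_p(\Delta^2\varepsilon)$. Since $a^2\le\Delta$, we have $g_i\,\mathbb E[e_i^2\mid x_{i-1}]\le C$. The martingales $\sum g_ie_i$ and $\sum g_ix_{i-1}e_i$ are therefore $O_p(\sqrt{\mathcal I})$, and

$$
\sum g_i(\hat D_i-D_i)=O_p\big(\Delta\varepsilon\sqrt{\mathcal I}+\Delta^2\varepsilon\mathcal I\big)=o_p\big(\Delta\sqrt{\mathcal I}+\Delta a^2\mathcal I\big).
$$

The same estimates hold for the bounded weights $g_i'$. By construction $\sum(g_i-\hat\pi g_i')x_{i-1}=0$. Thus

$$
V=\varsigma\sum(g_i-\hat\pi g_i')+O_p(\Delta\sqrt{\mathcal I})+o_p(\Delta a^2\mathcal I)+O_p\Big(a^2\sqrt{T(1+\mathbb Eg_1^2)}\Big). \tag{20}
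$$

For $a=0$ this is $O_p(\Delta\sqrt{\mathcal I})$, so the size tends to zero.

Now take Regime III with $\nu\ge2$. If $\nu\le3$, then $\mathbb Eg_1^2\le C\Delta^{-2}$ by (9), and $T\ge\Delta^{-3}$. If $\nu>3$, then $\mathbb Eg_1^2\le C/\Delta$ and $T\Delta\to\infty$. In both cases $\mathbb Eg_1^2=o(T)$. Since $\Delta\mathcal I\ge T/C$, the last term of (20) is $o_p(\Delta a^2\mathcal I)$.

The supports of the weights give $\hat\pi\sum g_i'\le\frac12\sum g_i$. Moreover $\sum g_i\ge\mathcal I/C$ w.h.p. For $\nu>2$ this follows from Lemma 1(ii). For $\nu=2$, the formula $(x+\Delta)^{-2}=\int_0^\infty ue^{-u(x+\Delta)}du$ gives

$$
\sum g_i\ge e^{-1}\int_1^{1/\Delta}uU(u)\,du-n .
$$

Since $n\Delta^2\to\infty$, Lemma 1(i) and Minkowski's inequality show that this integral has mean of order $nL$ and standard deviation $o(nL)$.

Finally, $a\ge K_na^{\rm III}$ gives $a^2\sqrt{\mathcal I}\ge K_n^2/C$. So w.h.p. $V\ge\Delta a^2\mathcal I/C\ge K_n^2\Delta\sqrt{\mathcal I}/C$, and (T3) occurs.

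**Size and power of (T4).** Let $\kappa\le1/3$ and $u_0=n^{1/(\nu+2)}$. W.h.p. $\hat u$ is one of the at most four powers of two in $[u_0/4,2u_0]$. It therefore suffices to treat a deterministic $u$ in that range. For such $u$ we have $nu^{-\nu}\asymp u^2$.

Put $v=v_\Delta(u)$, so that $(1+cu)(1+bv)=1+bu$, and let

$$
\psi_0=\lambda\int_0^\Delta\mathbb Ef(aYv_s(u))\,ds .
$$

By (2), the compensator of $\sum e^{-ux_i}$ is $e^{\psi_0}(1+cu)^{-\nu}U(v)$. The martingale part has variance at most $n\Phi(2u)\le Cu^2$. By Lemmas 1 and 2, estimating the parameters changes $B(u)$ by at most

$$
O_p(\varepsilon L)(1+cu)^{-\nu}U(v/2)=O_p(\varepsilon Lu^2).
$$

We have $T^{-1/2}Lu\to0$, because $1/(\nu+2)<1/3\le(1-\kappa)/2$. Hence

$$
B(u)=(e^{\psi_0}-1)(1+cu)^{-\nu}U(v)+O_p(u)+O_p(a^2Lu^2).
$$

For $a=0$ this is $O_p(u)$, so the size tends to zero.

In Regime III with $\nu<2$ we have $\kappa\le1/(\nu+2)<1/3$, $u\ge1/(4\Delta)$ and $au\ge K_n/4$. For $s\le1/(4u)$ we have $v_s(u)\ge u/C$. Since $f(z)\ge z-1$, it follows that $\psi_0\ge a/C$. Also $v\le1/c$ and $n\Delta^\nu\to\infty$, so Lemma 1(i) gives $(1+cu)^{-\nu}U(v)\ge u^2/C$ w.h.p. Therefore w.h.p. $B(u)\ge au^2/C\ge K_nu/C$, and (T4) occurs. ∎

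### A6 Proof of Theorem 3

Take $y_0=1$ and $M_*=\tau^2/(2\sigma^2)$, so that $\mu_{M_*}=\mu(\tau)$. Let $h=MT^{-1/\nu}$. Since $\kappa>1/(\nu+1)$, we have $a=o(h)$, and

$$
\frac{(\sqrt{h+a}-\sqrt h)^2}{cL}\sim\frac{a^2}{4chL}\to\frac{M_*}M . \tag{21}
$$

Applying (16) with $M\uparrow M_*$ gives $\liminf\mathbb E_a\varphi_n^*\ge1-e^{-\mu(\tau)}$. The size of $\varphi_n^*$ tends to zero by Theorem 2. It remains to prove the bound for all tests.

Fix $M>M_*$. Let $\tilde{\mathbb P}$ be the chain with the initial law of $\mathbb P_a$ that uses the kernel $Q_\xi$ from states $x>h$ and the kernel $G_{\nu',\xi}$ from states $x\le h$. We check the condition of Lemma 5 on three sets of states.

- By Lemma 4, states $x\le h$ contribute at most $Cnh^\nu a^2\le Ca^2/\Delta\to0$.
- By (14), states $x>h$ outside $\mathcal D$ contribute $o(1)$.
- For $x>h$ in $\mathcal D\subset[0,CLh]$, (3) and (21) give $d^2\le(M_*/M+o(1))L$. Choose $k\in(1,2]$ with $kM_*<M$. Lemma 4 gives $\mathcal H(x)\le\Delta^{1+\delta}$ for some $\delta>0$. These states contribute at most $CL^\nu\Delta^\delta\to0$.

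Thus $\|\tilde{\mathbb P}-\mathbb P_0\|_{\rm TV}\to0$. Since $Q_\xi\ge e^{-\lambda\Delta}G_{\nu',\xi}$ as measures, $d\mathbb P_a\ge e^{-\lambda\Delta\mathcal N(h)}d\tilde{\mathbb P}$. By Lemma 1(ii), $\lambda\Delta\mathcal N(h)\to\mu_M$ in $\mathbb P_0$-probability. For any test, therefore,

$$
\mathbb E_a(1-\varphi_n)\ge\tilde{\mathbb E}\big[(1-\varphi_n)e^{-\lambda\Delta\mathcal N(h)}\big]=e^{-\mu_M}\,\mathbb E_0(1-\varphi_n)+o(1).
$$

Letting $M\downarrow M_*$ completes the proof. ∎

### A7 Proof of Theorem 4

Put $n_0=n\Delta^\nu$ and $\omega=\kappa/(1-\nu\kappa)\in(1/2,1]$, so that $\Delta=n_0^{-\omega}$. Then $A\sim r\log n_0$ with $r=2\tau/(\sigma^2(1-\nu\kappa))$. The value $\tau=\tau^*$ corresponds to $r=\mathcal B(\omega)$. Elementary calculus gives

$$
\mathcal B(\omega)=\sup_{1<k\le2}\frac{k\omega-1}{k(k-1)} . \tag{22}
$$

*Lower bound.* The right side of (15) equals $n_0^{1-k\omega+k(k-1)r+o(1)}$. If $r<\mathcal B(\omega)$, then by (22) this tends to zero for some $k$. Now apply (14) and Lemma 5.

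*Upper bound for $r>1$.* Here $h=MT^{-1/\nu}\le M\Delta=o(a)$. The ratio in (16), with $y_0=1$, tends to $r/\omega>1$ for every $M$. So (T1) occurs w.h.p.

*Upper bound for $\mathcal B(\omega)<r\le1$.* Put $p=\min\{4r,1\}$, and choose $j\le L^2$ such that $y=j\Delta/c\sim p\log n_0$. By Lemma 1(ii), w.h.p. $\mathcal N(\Delta)\asymp n_0$. States $x\le\Delta$ have bounded $\xi$, so (5) gives $E_j\le n_0^{1-p+o(1)}$.

We next bound $\mathbb P(R>y)$ from below. With probability at least $1/(2L)$ we have $w\ge1-1/L$. In that case $R/w$ has law $G_{0,\xi_1}$ with $\xi_1\sim A$, and $y_1:=y/w\sim y$. For $l=\lfloor\sqrt{\xi_1y_1}\rfloor$, Stirling's formula gives

$$
\bar G_{0,\xi_1}(y_1)\ge e^{-\xi_1-y_1}\frac{\xi_1^{l+1}y_1^l}{(l+1)!\,l!}=n_0^{-(\sqrt p-\sqrt r)^2+o(1)} .
$$

Let $E_j^a$ be the compensator of $S_j$ under $\mathbb P_a$. Keep only the terms with no jump and with one jump, and use (18) to compare the indices $\nu'$ and $\nu$. This gives, w.h.p.,

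$$
E_j^a\ge(1-C\Delta L^3)E_j+\Sigma_n,\qquad\Sigma_n=n_0^{1-\omega-(\sqrt p-\sqrt r)^2+o(1)} .
$$

Since $\omega>1/2$, we have $\Delta L^3E_j=o_p(1)\sqrt{E_j}$. For the same reason, (19) gives $|\hat E_j-E_j|=o_p(1)\sqrt{E_j}$.

We claim that

$$
1-\omega-(\sqrt p-\sqrt r)^2>\frac{1-p}2 .
$$

For $r\le1/4$ this reads $r>\omega-1/2$, which follows from (22) with $k=2$. For $r>1/4$ it reads $r>(1-\sqrt{1-\omega})^2$. That is the hypothesis when $\omega>3/4$, and it follows from $r>1/4$ otherwise.

Hence w.h.p. $\Sigma_n\ge n_0^\delta\sqrt{1+E_j}$ for some $\delta>0$, and $E_j^a\ge E_j+\Sigma_n/2$. By (17), w.h.p. $S_j\ge E_j^a-L\sqrt{1+E_j^a}$. The function $t\mapsto t-L\sqrt{1+t}$ increases for $t\ge L^2$. So w.h.p.

$$
S_j-\hat E_j\ge\Sigma_n/4>L^2(1+\hat E_j)^{1/2},
$$

and (T2) occurs. ∎

### A8 Proof of Proposition 1

Let $h_0=T^{-1/\nu}$ and $M_*=\tau^2/(2\sigma^2)$, and fix $M>\kappa M_*$. By Lemma 1(iii) with $y_0=1$, some jump interval starts in $[0,Mh_0]$ with probability tending to $1-e^{-\mu_M}$. We show that w.h.p. no other jump interval is flagged.

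By union bounds and the moment bounds on $X_0$, the following hold w.h.p.:

- $\max_ix_i\le\Delta^{-1/2}$;
- no interval contains more than $j_0=\lceil1/\kappa\rceil$ jumps;
- no interval starting below $Lh_0$ contains two or more jumps.

Write $\zeta=\sqrt\eta-\sqrt\xi$. Given the jumps, its upper tail is controlled by (6) and its lower tail by (5).

The expected number of jump intervals starting in $(Mh_0,Lh_0]$ is $O(L^\nu)$. By (3) and a union bound, w.h.p. all of them satisfy

$$
|\zeta|\le d+L^{1/4}\le\big(\sqrt{\kappa M_*/M}+o(1)\big)\sqrt{\log n}.
$$

The expected number of jump intervals starting above $Lh_0$ is at most $\lambda T$. For these, $\sqrt{\xi+j_0A}-\sqrt\xi=O(1)$. So w.h.p. all of them satisfy

$$
|\zeta|\le(1+o(1))\sqrt{\log T}=\big(\sqrt{1-\kappa}+o(1)\big)\sqrt{\log n}.
$$

In both groups $\xi$ exceeds a fixed positive power of $n$, because $\kappa>1/(\nu+1)$. Since $x_i-\rho x=c\,\zeta(2\sqrt\xi+\zeta)$, we obtain, uniformly over these intervals,

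$$
Z_i=\sqrt2\,\zeta\,(1+o_p(1))+O_p\big(\sqrt\Delta\,(x^{-1/2}+x^{1/2})\big)=\sqrt2\,\zeta\,(1+o_p(1))+o_p(1).
$$

Thus, for some $\delta>0$, w.h.p. $|Z_i|\le(1-\delta)\sqrt{2\log n}<z_n$ on all of them. Let $M\downarrow\kappa M_*$ and note that $\mu_M\to\kappa^\nu\mu(\tau)$. ∎
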